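# On the Cost of Lipschitz Alignment in Wasserstein Label Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein label shift between two domains is the least label mismatch of a transformation that transports the target distribution to the source distribution. This transformation may be arbitrarily irregular, whereas those used in domain adaptation are Lipschitz. We ask how much is lost by allowing only $K$-Lipschitz transformations. We determine the exact order of the loss for piecewise constant domains on convex polytopes in $\mathbb R^d$ whose cells are in general position. Either the loss vanishes for large $K$, or it has order $K^{-d+s(1-1/d)^r}$ for integers $0\le s\le d-1$ and $r\ge0$. All of these rates occur. We also give a formula for the exponent in terms of the labels, masses and intersection patterns of the cells.

## 1 Introduction

A common strategy in domain adaptation is to move target examples into the source domain and classify them there. Let $\mathbb P^S,\mathbb P^T$ be the data distributions, and let $f^S,f^T$ be labeling functions with values in the probability simplex. A transformation $L$ is *valid* if $L\#\mathbb P^T=\mathbb P^S$. The transferred classifier $f^S\circ L$ has target loss
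$$LS(S,T;L)=\mathbb E_{\mathbb P^T}\big[d_Y\big(f^T(x),f^S(L(x))\big)\big].$$
Le et al. [7] define the label shift $LS(S,T)$ as the infimum of this loss over valid transformations. They prove that it is the Wasserstein distance between $f^S\#\mathbb P^S$ and $f^T\#\mathbb P^T$.

The geometry of the classes disappears from this identity because a valid transformation may cut the target domain apart and reassemble it. A neural network with bounded weights cannot do so. We therefore ask: *how fast do $K$-Lipschitz valid transformations approach the label shift?* Replacing each cut by a transition layer of width $1/K$ suggests the rate $1/K$. This turns out to be the first of infinitely many possible rates. In the plane, for the domains considered here, the complete list is
$$K^{-1},\quad K^{-3/2},\quad K^{-7/4},\quad K^{-15/8},\quad\dots,\qquad K^{-2},\qquad 0 .$$

**Contribution.** We work with piecewise constant domains in general position, such as those defined by decision trees with generic splits.

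**1.** We find all possible rates in every dimension, and realize each with one-hot labels on the cube (Theorem 3).

**2.** We give a formula for the rate of each pair of domains (Theorem 6). The lower bound holds for all Lipschitz valid transformations. The matching upper bound uses piecewise linear ones that are exactly valid.

**3.** We show that a fractional exponent requires both positive label shift and an exact coincidence of masses (Proposition 4). Two classes already suffice to produce one (Section 4).

**Related works.** Brenier and Gangbo [1] approximate measure-preserving maps by diffeomorphisms. The closest work is by De Pascale, Louet and Santambrogio [2]. They prove that Lipschitz transport maps are dense among all transport maps, for Hölder densities on a class of star-shaped domains. For a planar family of Monge problems, they also show that a Dirichlet penalty of weight $\varepsilon$ costs order $\varepsilon|\log\varepsilon|$, owing to a point singularity. Tanguy, Desolneux and Delon [11] impose a Lipschitz bound but relax validity.

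For generative models, [12, 10, 5] use Gaussian isoperimetry to bound the mass that a Lipschitz generator must place between separated modes. That mechanism corresponds to our rate $1/K$. To our knowledge, neither the fractional rates nor a classification of rates has appeared before.

Two of our tools have earlier sources. Restriction to a generic skeleton comes from the theory of Sobolev maps [13, 3]. Lemma 9 is a quantitative form of the piecewise linear version [4] of Moser's theorem [9]. We also use standard facts about triangulations [6].

## 2 Label Shift with Lipschitz Transformations

### 2.1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the domains but not on $K$, and estimates are meant for large $K$. A map is *PL* if it is continuous and affine on each simplex of a finite triangulation. The cost $d_Y$ is a metric on the label simplex, or $\|y-y'\|_p^p$ with $p\ge1$.

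**Definition 1.** A *simple tiling* of a convex polytope of dimension $d$ expresses it as a finite union of convex $d$-polytopes, called *cells*, such that any $q+1$ distinct cells either have no common point or meet in dimension exactly $d-q$. A domain is *simple* if its data space has a simple tiling such that, inside each cell, the density is a positive constant and the labeling function is constant.

Several cells may share a label, so classes need not be convex or connected. Labels may be probabilistic. Cutting one cell by a generic hyperplane preserves simplicity (Appendix A).

Throughout, $\mathcal X^T,\mathcal X^S\subset\mathbb R^d$ carry simple domains. The target cells are $A_1,\dots,A_m$, with masses $a_i$. The source cells are $B_1,\dots,B_n$, with masses $b_j$.

The *nerve* $N^T$ is the simplicial complex whose faces are the nonempty sets $I\subset[m]$ with $\bigcap_{i\in I}A_i\ne\emptyset$. We identify it with the set of probability vectors $\lambda\in\mathbb R^m$ whose support is a face. We say that $i$ *leads* $\lambda$ if $\lambda_i$ is a largest coordinate. The nerve $N^S$ is defined in the same way. Two source cells are *adjacent* if they intersect, and *components* of a subset of $[n]$ refer to this adjacency.

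### 2.2 Background on label shift

A *plan* is a nonnegative $m\times n$ matrix with row sums $a_i$ and column sums $b_j$. A valid transformation $L$ has the plan $\pi_{ij}(L)=\mathbb P^T(A_i\cap L^{-1}B_j)$. Every plan arises in this way, by splitting the cells into parts and matching the parts. Hence
$$LS(S,T)=\min_\pi\sum_{i,j}c_{ij}\pi_{ij},$$
where $c_{ij}$ is the cost between the labels of $A_i$ and $B_j$.

Call a pair $(i,j)$ *free* if some optimal plan uses it, and *costly* otherwise. By averaging, one optimal plan uses all the free pairs. It follows that a plan is optimal exactly when it uses no costly pair. Therefore, uniformly over valid $L$,
$$LS(S,T;L)-LS(S,T)\asymp\sum_{(i,j)\text{ costly}}\pi_{ij}(L).\tag{1}$$
Indeed, both sides are nonnegative affine functions on the polytope of plans, and they vanish at the same vertices.

### 2.3 Label shift under a Lipschitz constraint

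**Definition 2.** The *$K$-Lipschitz label shift* is
$$LS_K(S,T)=\inf\big\{LS(S,T;L):\ L\#\mathbb P^T=\mathbb P^S,\ \operatorname{Lip}(L)\le K\big\}.$$

We abbreviate the two label shifts by $LS$ and $LS_K$. Put $\theta=1-1/d$, with the convention $0^0=1$.

**Theorem 3.** *(i) For any two simple domains, either $LS_K=LS$ for all large $K$, or there are integers $0\le s\le d-1$ and $r\ge0$ such that*
$$LS_K-LS\asymp K^{-d+s\theta^r}.\tag{2}$$
*(ii) For every $d\ge1$ and all such $s,r$, there are simple domains on the cube, with one-hot labels and $d_Y(y,y')=\|y-y'\|_p^p$, for which (2) holds.*

In particular, no logarithmic factors occur, and the exponent is always rational. The phenomenon does not need data shift. By Lemma 9, PL changes of coordinates make both distributions in (ii) uniform on the cube. These changes bend the cells but alter Lipschitz constants only by bounded factors.

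**Proposition 4.** *(i) The following are equivalent: a continuous valid transformation attains $LS$; a PL valid transformation attains $LS$; and $LS_K-LS=o(K^{-d})$.*

*(ii) Suppose that $LS=0$, or that no nonempty proper family of target cells has the same mass as a family of source cells. Then the exponent in (2), when that case occurs, is an integer.*

## 3 Determining the Rate via Transport Profiles

### 3.1 Formula for the exponent

We record the order of magnitude of each entry of a plan, with $e_{ij}=t$ standing for $\pi_{ij}\asymp K^{t-d}$. The levels that we need are
$$\Lambda=\{s\theta^r:\ s\in\{0,\dots,d\},\ r\in\{0,1,2,\dots\}\}.$$

**Definition 5.** A *profile* is an $m\times n$ matrix $e$ with entries in $\Lambda\cup\{-\infty\}$. Put $E(t)=\{(i,j):e_{ij}\ge t\}$ and $E_i(t)=\{j:e_{ij}\ge t\}$. The profile is *admissible* if the following hold.

- **(C1)** For each $t\in\Lambda$, the set $E(t)$ is the support of a plan.
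- **(C2)** For each $t\in\Lambda$ and each $i$, the set $E_i(t)$ lies in one component of $E_i(\theta t)$.
- **(C3)** There is a continuous $g:N^T\to N^S$ such that $\operatorname{supp}g(\lambda)$ meets $E_i\big(d+1-|\operatorname{supp}\lambda|\big)$ whenever $i$ leads $\lambda$.

Let $\alpha(e)$ be the largest entry of $e$ at a costly pair, with $\max\emptyset=-\infty$.

**Theorem 6.** *The minimum $\alpha$ of $\alpha(e)$ over admissible profiles exists, and $\alpha\le d-1$. If $\alpha=-\infty$, a PL valid transformation attains $LS$. Otherwise*
$$LS_K-LS\asymp K^{\alpha-d},$$
*and PL valid transformations achieve this order.*

### 3.2 Remarks on the three conditions

Condition (C1) is conservation of mass at each scale. Condition (C3) describes the junctions between target cells. A junction of $k+1$ cells has codimension $k$, so its $1/K$-neighbourhood has mass of order $K^{-k}$. This produces the integer exponents.

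Condition (C2) is isoperimetric. A mass $K^{t-d}$ can be sent to a distant source cell by enclosing it in a small bubble. The wall of the bubble has thickness $1/K$ and mass of order $K^{\theta(t-d)-1}=K^{\theta t-d}$. This wall must be mapped across the cells in between. It may displace other mass, which then needs a smaller bubble of its own. The integer $r$ in (2) counts these repetitions.

## 4 Examples

### 4.1 Two classes and the rate $K^{-3/2}$

Let both distributions be uniform on the unit square. Label five equal vertical stripes by
$$\text{target: }0\,0\,0\,1\,1,\qquad\text{source: }0\,1\,1\,0\,1 .$$
In units of one stripe, the target cells have masses $(3,2)$ and the source cells have masses $(1,2,1,1)$. The costly pairs are $(2,1)$ and $(2,3)$. Consider
$$e=\begin{pmatrix}2&1&2&2\\ 1/2&2&1/2&1\end{pmatrix}.$$
Conditions (C1) and (C2) are immediate. The constant map to the midpoint of the edge $\{2,3\}$ satisfies (C3). Thus $\alpha\le1/2$.

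Suppose that an admissible profile had $e_{21},e_{23}<1/2$. By (C2), $E_2(1)$ would be $\{2\}$ or $\{4\}$. By (C1) it would be $\{2\}$, and $A_2$ would fill $B_2$, so that $2\notin E_1(1)$. But (C1) also gives $1,3\in E_1(2)$, which contradicts (C2). Hence $LS_K-LS\asymp K^{-3/2}$.

### 4.2 Effect of the class proportions

Move the target boundary slightly. If $A_2$ grows, it must use both $B_2$ and $B_4$ or a costly pair, and (C2) gives the rate $1/K$. If $A_2$ shrinks, give level $2$ to the first row and to $(2,2)$, and level $-\infty$ to the other pairs. This profile is admissible, so $LS_K=LS$ for large $K$. The fractional rate occurs at the threshold between these two cases.

## 5 Conclusion

We have determined the order at which Lipschitz valid transformations approach the Wasserstein label shift between simple domains. The label shift depends only on the laws of the labels, but the rate also depends on how the cells meet. Our results do not cover degenerate contacts between cells, continuously varying labels, or transformations required to be invertible. They also do not identify the leading constants.

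---

# Supplement to "On the Cost of Lipschitz Alignment in Wasserstein Label Shift"

- Appendix A fixes notation and records three elementary facts.
- Appendix B proves Theorem 6 and Theorem 3(i).
- Appendix C proves Theorem 3(ii) and Proposition 4.

## A Notations and definitions

Write $A_I=\bigcap_{i\in I}A_i$ and $B_J=\bigcap_{j\in J}B_j$. Let $\widehat I$ be the uniform probability vector on $I$. The barycentric subdivision of $N^T$ has one simplex for each chain of faces, spanned by the corresponding vectors $\widehat I$. Each $\lambda$ lies in the simplex given by the chain of its superlevel sets. All these sets contain every index that leads $\lambda$.

**Generic cuts.** Cut one cell of a simple tiling by a hyperplane that contains no vertex of that cell or of its intersections with other cells. The new tiling is simple. Indeed, a hyperplane that meets a polytope but avoids its vertices has a section of codimension one, and leaves a part of full dimension on each side.

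**A map to the source nerve.** By compactness, there is $\rho>0$ such that source cells within distance $\rho$ of a common point always have a common point. Define the continuous map $\Psi:\mathcal X^S\to N^S$ by $\Psi_j(y)\propto(\rho-\operatorname{dist}(y,B_j))_+$.

**Enlarging a support.** View the support of a plan as a bipartite graph, and call its connected components *blocks*. It remains the support of a plan if we add:

- a pair $(i,j)$, with $i,j$ in the same block; or
- two pairs $(i,j')$ and $(i',j)$, with $i,j$ in one block and $i',j'$ in another.

In both cases the new pairs close a cycle, around which we alternately add and subtract a small mass.

## B Proofs of the key results

### B.1 Useful lemmas

**Lemma 7.** *There is a random continuous map $\Xi:N^T\to\mathcal X^T$ such that $\Xi(\lambda)\in A_i$ whenever $i$ leads $\lambda$. Moreover, for $s\in\{0,\dots,d\}$, the image of the $(d-s)$-skeleton meets any given ball of radius $\varepsilon\le1$ with probability $\lesssim\varepsilon^s$.*

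*Proof.* For each face $I$, let $W_I$ be the linear space parallel to $A_I$. Choose $\xi_I$ in the relative interior of $A_I$, outside the affine hulls of the lower-dimensional sets $A_{I'}$ with $I'\supsetneq I$. Let $w$ be uniform in a small ball about $0$. Put $\Xi(\widehat I)=\xi_I+\operatorname{proj}_{W_I}w\in A_I$, and extend affinely over the barycentric subdivision. The first claim follows from the convexity of $A_i$.

The $(d-s)$-skeleton is covered by the simplices of chains $I_0\subset\dots\subset I_l$ with $|I_q|=q+1$ and $l\le d-s$. For such a chain and $q<l$, we have $\xi_{I_q}-\xi_{I_l}\in W_{I_q}\setminus W_{I_{q+1}}$. So these $l$ vectors are independent modulo $W_{I_l}$. If the ball is small enough, the direction space of the image simplex is therefore complementary to $W_{I_l}$, with angle bounded below uniformly in $w$.

Replacing $w$ by $w+v$, with $v\in W_{I_l}$, translates this simplex by $v$. If both positions meet a ball of radius $\varepsilon$, then $|v|\lesssim\varepsilon$. By Fubini's theorem, the probability of meeting the ball is $\lesssim\varepsilon^{d-l}\le\varepsilon^s$. ∎

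**Lemma 8.** *Let $\mathcal X^T$ be the union of finitely many regions with disjoint interiors, each a finite union of $d$-simplices and each given a colour in $[n]$. Suppose that any $q+1$ regions with a common point meet in dimension at most $d-q$, and that their colours form a face of $N^S$. Then there is a PL map $G:\mathcal X^T\to\mathcal X^S$, affine and injective on each simplex of some triangulation, that maps each region of colour $j$ onto $B_j$.*

*Proof.* Triangulate so that the regions are subcomplexes. For a simplex $\delta$, let $J(\delta)$ be the set of colours of the regions containing it. The hypotheses and the simplicity of the source give $\dim B_{J(\delta)}\ge\dim\delta$.

In order of increasing dimension, send the barycentre of $\delta$ to a point of $B_{J(\delta)}$ outside the affine hull of every set of at most $\dim\delta$ earlier values. Extend affinely over the barycentric subdivision. The resulting map is injective on each simplex. By convexity, it sends each region of colour $j$ into $B_j$.

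To make it onto, take a $d$-simplex $\delta$ of this subdivision in the region, and fix a triangulation of $B_j$. After further subdivision, choose one small $d$-simplex for each $d$-simplex of $B_j$. Choose them so that their stars, meaning the unions of the simplices that meet them, are disjoint and interior to $\delta$. Redefine $G$ at their vertices so that they map onto the simplices of $B_j$.

Now send the other vertices of the stars, one at a time, to points of $B_j$ outside the affine hull of every set of at most $d$ values already fixed. No simplex has both an unchanged vertex and a vertex of a chosen simplex. Hence all image simplices remain nondegenerate. ∎

**Lemma 9.** *Fix a triangulation of a convex $d$-polytope $B$ and a constant $C\ge1$. Let $\mu,\nu$ have equal mass and densities in $[1/C,C]$ that are constant on each $d$-simplex. Then $\psi\#\mu=\nu$ for a PL homeomorphism $\psi$ of $B$ that fixes $\partial B$ pointwise. Its Lipschitz constant is bounded in terms of $C$ and the triangulation.*

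*Proof.* Suppose first that the measures differ only on two simplices $\delta_\pm$ with a common facet $Q$. Let their masses there be $m_\pm$ and $m'_\pm$, so that $m_++m_-=m'_++m'_-$. Let $\omega$ be the least barycentric coordinate on $Q$, and form the bipyramid
$$\Omega=\{(x,u)\in Q\times\mathbb R:\ -m_-\omega(x)\le u\le m_+\omega(x)\}.$$
Map $\delta_\pm$ affinely onto its two halves, fixing $Q$. This carries $\mu$ to a uniform measure on $\Omega$. Treat $\nu$ in the same way to obtain $\Omega'$.

The PL shear $(x,u)\mapsto(x,u+(m'_+-m_+)\omega(x))$ preserves volume and maps $\Omega$ onto $\Omega'$. The induced homeomorphism of $\delta_+\cup\delta_-$ carries $\mu$ to $\nu$, fixes the boundary, and has bounded slopes. Extend it by the identity.

In general, route the mass differences along a spanning tree of the graph of $d$-simplices joined across facets. Do so in $N$ equal instalments. For some $N$ depending only on $C$ and the triangulation, all intermediate densities lie in $[1/(2C),2C]$. Compose the resulting maps, whose number is bounded. ∎

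### B.2 From transformations to profiles

**Lemma 10.** *Let $L_K$ be valid and $K$-Lipschitz along a sequence $K\to\infty$. There are a subsequence and an admissible profile $e$ such that, for every $t\in\Lambda$,*
$$\pi_{ij}(L_K)\gtrsim K^{t-d}\ \text{ if }e_{ij}\ge t,\qquad \pi_{ij}(L_K)=o(K^{t-d})\ \text{ if }e_{ij}<t.\tag{3}$$

*Proof.* Write $\pi(L_K)=\sum_vw_v^K\,v$ as a convex combination of the vertices of the polytope of plans. Pass to a diagonal subsequence on which $K^{d-t}w^K_v$ converges in $[0,\infty]$ for all $v$ and all $t\in\Lambda$. Every nonempty subset of $\Lambda$ has a largest element. Let $e_{ij}$ be the largest $t\in\Lambda$ with $\lim K^{d-t}\pi_{ij}(L_K)>0$, or $-\infty$ if there is none. Then (3) holds.

*Condition (C1).* The set $E(t)$ is the union of the supports of the vertices $v$ with $\lim K^{d-t}w_v^K>0$. There is at least one such vertex, and their average has support $E(t)$.

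*Condition (C2).* Suppose that $j,j'\in E_i(t)$ lie in different components of $E_i(\theta t)$. Choose a Lipschitz function $\chi$ equal to $1$ on the cells in the component of $j$, and to $0$ on the other cells of $E_i(\theta t)$. Put $u=\chi\circ L_K$ on $A_i$.

The gradient of $u$ vanishes almost everywhere on $\{u=0\}\cup\{u=1\}$. By (3), the rest of $A_i$ has volume $o(K^{\theta t-d})$. Therefore
$$\|\nabla u\|_{L^1(A_i)}=o(K^{1+\theta t-d})=o(K^{\theta(t-d)}).$$
On a bounded convex domain, the Sobolev–Poincaré inequality [8] states that $\|u-\bar u\|_{L^{1/\theta}}\le C\|\nabla u\|_{L^1}$. Here $\bar u$ is the mean, and $1/\theta=\infty$ if $d=1$. Both $\{u=0\}$ and $\{u=1\}$ have volume $\gtrsim K^{t-d}$. So the left side is $\gtrsim K^{\theta(t-d)}$, a contradiction.

*Condition (C3).* For $s\in\{0,\dots,d\}$, let
$$Z_{i,s}=\{x\in A_i:\ \operatorname{dist}(L_K(x),B_j)\ge\rho\text{ for all }j\in E_i(s)\}.$$
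Take a maximal $2\rho/K$-separated subset of $Z_{i,s}$. The open balls of radius $\rho/K$ about its points are disjoint. Each meets $A_i$ in volume $\gtrsim K^{-d}$, and its image avoids every cell of $E_i(s)$. By (3), there are $o(K^s)$ such points. Hence $Z_{i,s}$ is covered by $o(K^s)$ balls of radius $2\rho/K$.

By Lemma 7 and a union bound, for a large $K$ some realization of $\Xi$ maps the $(d-s)$-skeleton off $Z_{i,s}$ for all $i$ and $s$. Then $g=\Psi\circ L_K\circ\Xi$ satisfies (C3). ∎

### B.3 From profiles to transformations

**Lemma 11.** *Let $e$ be admissible. For all large $K$ there is a valid PL transformation $L$ with $\operatorname{Lip}(L)\le K$ and $\pi_{ij}(L)\asymp K^{e_{ij}-d}$ for all $i,j$, where $K^{-\infty}=0$.*

*Proof.* By rescaling $K$, it suffices to obtain $\operatorname{Lip}(L)\lesssim K$. For each finite value $t$ of $e$, choose a plan with support $E(t)$. By (C1), $d$ is one of these values. Average the plans with weights proportional to $K^{t-d}$. This gives a plan $\pi^K$ with $\pi^K_{ij}\asymp K^{e_{ij}-d}$, which we will realize exactly.

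Steps 1 and 2 build coloured regions that do not depend on $K$. Steps 3 and 4 give them the required masses. Step 5 maps them to the source.

**Step 1: colouring the target.** Fix a triangulation of $\mathcal X^T$ in which each $A_i$ is a union of at least $n$ simplices of dimension $d$. For a simplex $\sigma$, let $z_\sigma$ be its barycentre and let $I(\sigma)=\{i:\sigma\subset A_i\}$. Simplicity gives $|I(\sigma)|\le d+1-\dim\sigma$.

Every $x$ is a convex combination $\sum_{l=0}^d\beta_lz_{\sigma_l}$ along a flag $\sigma_0\subset\dots\subset\sigma_d$ with $\dim\sigma_l=l$. Put
$$h_l(x)=\beta_l+\dots+\beta_d,\qquad h_{d+1}=0,\qquad\Phi(x)=\sum_l\beta_l\,\widehat{I(\sigma_l)}\in N^T .$$
These are well-defined PL maps. Let $D_s=\{h_s=1\}$. Thus $D_0=\mathcal X^T$, and $D_d$ consists of the barycentres of the $d$-simplices.

If $x\in A_i\cap D_s$, then $i$ leads $\Phi(x)$ and $|\operatorname{supp}\Phi(x)|\le d+1-s$. By (C3) and compactness, there is $\gamma>0$ such that, for all $i$ and $s$,
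$$\max_{j\in E_i(s)}g_j(\Phi(x))\ge\gamma\qquad\text{on }A_i\cap D_s .$$

By generic cuts avoiding $D_d$, refine the target tiling to a simple tiling by *pieces* on which every $g_j\circ\Phi$ oscillates by less than $\gamma$. For a piece $Z\subset A_i$, take the largest $s$ with $Z\cap D_s\ne\emptyset$. Colour $Z$ by some $j\in E_i(s)$ such that $g_j\circ\Phi>0$ on $Z$. The colours of the pieces containing a point $x$ all lie in $\operatorname{supp}g(\Phi(x))$, so they form a face of $N^S$.

For small $\eta>0$, define the *core* of a $d$-simplex $\sigma$ as $\sigma\cap\{h_d\ge1-\eta\}$. It is the copy of $\sigma$ scaled by $\eta$ about $z_\sigma$. Fix $\eta$ so small that each core is interior to one piece, and that every piece meeting $\{h_s\ge1-\eta\}$ meets $D_s$. Then
$$\text{a piece in }A_i\text{ of colour }j\text{ that meets }\{h_s\ge1-\eta\}\text{ has }e_{ij}\ge s.\tag{4}$$

**Step 2: inserting bubbles.** Assign to each $d$-simplex $\sigma\subset A_i$ an index $j_\sigma\in E_i(0)$, using every element of $E_i(0)$ at least once. Put $t_\sigma=e_{ij_\sigma}$.

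By (C2), there is a walk through source cells, with consecutive terms equal or adjacent, made of two legs:

- The first leg starts at the colour of the piece containing the core of $\sigma$, which is in $E_i(d)$. It stays in $E_i(d-1)$, visits all of $E_i(d)$, and ends in $E_i(d)$.
- The second leg continues for at least one step, stays in $E_i(\theta t_\sigma)$, and ends at $j_\sigma$.

Using concentric copies of $\sigma$, divide the core into shells and a *central simplex*, with one layer for each term of the walk. Colour the layers by the walk, from the outside inward. For each $j\in E_i(d)$, *mark* one first-leg shell of colour $j$.

These layers, together with the pieces from which the interiors of the cores have been removed, are regions as in Lemma 8. Let $G$ be the map that the lemma provides.

**Step 3: assigning masses.** Let $\kappa>0$ be a small constant, and put $\varepsilon=\kappa/K$. Let $\varphi$ map $[0,\varepsilon]$ onto $[0,1-\eta]$ and $[\varepsilon,1]$ onto $[1-\eta,1]$, increasingly and affinely on each interval. Define
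$$H(x)=\sum_l\big(\varphi(h_l(x))-\varphi(h_{l+1}(x))\big)z_{\sigma_l}.$$
In the coordinates $h_1,\dots,h_d$ of a flag simplex, $H$ applies $\varphi$ to each coordinate. It is therefore a PL homeomorphism that preserves each $A_i$ and has slopes $\lesssim K$.

On $\{h_s>1-\eta>h_{s+1}\}$, the measure $H\#\mathbb P^T$ has the density of $\mathbb P^T$ multiplied by
$$\Big(\frac{1-\varepsilon}{\eta}\Big)^s\Big(\frac{\varepsilon}{1-\eta}\Big)^{d-s}.$$
Thus each core carries a uniform measure of mass $\asymp1$. By (4), a region of colour $j$ in $A_i$ outside the cores has mass $\lesssim\kappa K^{e_{ij}-d}$, with a constant independent of $\kappa$. We keep these outside masses.

In the core of $\sigma$, prescribe mass $\kappa/K$ for each unmarked first-leg shell, and mass $\kappa K^{\theta t_\sigma-d}$ for each second-leg shell. If $t_\sigma=d$, prescribe mass $\kappa$ for the central simplex. Each of these is at most $\kappa K^{e_{ij}-d}$, where $j$ is the colour of the layer. Fix $\kappa$ so small that the masses assigned so far use at most half of each $\pi^K_{ij}$, and at most half of the mass of each core.

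When $0\le e_{ij}<d$, share the rest of $\pi^K_{ij}$ equally among the central simplices of colour $j$ in $A_i$. Now every central simplex has mass $\asymp K^{t_\sigma-d}$.

Let $p_\sigma$ be the unassigned mass of the core of $\sigma$. For $j\in E_i(d)$, let $q_{ij}$ be the unassigned part of $\pi^K_{ij}$. These numbers are all $\asymp1$, and $\sum_{\sigma\subset A_i}p_\sigma=\sum_jq_{ij}$. Give the marked shell of colour $j$ in $\sigma$ the mass $p_\sigma q_{ij}/\sum_{j'}q_{ij'}$. The mass of each core is now fully assigned, and the regions of colour $j$ in $A_i$ have total mass exactly $\pi^K_{ij}$.

**Step 4: realizing the masses.** Divide each core a second time, by concentric copies depending on $K$, so that $H\#\mathbb P^T$ gives each layer its prescribed mass. A shell with scale factors $\varrho^-<\varrho^+$ has mass $\lesssim(\varrho^+)^{d-1}(\varrho^+-\varrho^-)$.

A first-leg shell has mass $\gtrsim1/K$, so $\varrho^+-\varrho^-\gtrsim1/K$. For a second-leg shell, its mass together with the mass inside it is $\lesssim K^{t_\sigma-d}$. Hence $(\varrho^+)^{d-1}\lesssim K^{\theta(t_\sigma-d)}$, and
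$$\varrho^+-\varrho^-\gtrsim K^{\theta t_\sigma-d-\theta(t_\sigma-d)}=1/K .$$
The central simplex has scale $\asymp K^{t_\sigma/d-1}\ge1/K$. So all scale factors and all gaps between them are $\gtrsim1/K$.

We now map this second division onto the fixed one. Order the vertices of the core, and take $z_\sigma$ as the origin. Over a facet with ordered vertices $v_1,\dots,v_d$, triangulate each shell by the standard prism simplices
$$[\varrho^-v_1,\dots,\varrho^-v_l,\ \varrho^+v_l,\dots,\varrho^+v_d],\qquad l\in[d].$$
Let $\Theta$ map each of these affinely onto the corresponding simplex of the fixed division. Let it be a homothety on the central simplex and the identity outside the cores. Then $\Theta$ is a PL homeomorphism.

On the simplex displayed above, the derivative of $\Theta$ is diagonal in the fixed basis $v_l,\,v_2-v_1,\dots,v_d-v_{d-1}$. Its entries are constants divided by $\varrho^-$, $\varrho^+$ or $\varrho^+-\varrho^-$. Hence its slopes are $\lesssim K$. On the preimage of a core, $H$ is a homothety of bounded ratio. Since $\mathcal X^T$ is convex, it follows that $\operatorname{Lip}(\Theta\circ H)\lesssim K$.

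The measure $\mu_K=(\Theta\circ H)\#\mathbb P^T$ gives each fixed region its prescribed mass. Its density is constant on each of finitely many polytopes that do not depend on $K$.

**Step 5: exact validity.** The map $G$ is fixed and nondegenerate. So $G\#\mu_K$ has a density that is constant on each simplex of a fixed triangulation of $B_j$, and it gives $B_j$ the mass $\sum_i\pi^K_{ij}=b_j$. The density is bounded above because the triangulation is fixed.

The density is also bounded below. By (C1), $e_{ij}=d$ for some $i$. Hence some central simplex of colour $j$ carries a uniform measure of mass $\kappa$, and $G$ maps it onto $B_j$.

Apply Lemma 9 in each $B_j$. The resulting maps fix the cell boundaries, so they join to a PL map $\psi$ with $\operatorname{Lip}(\psi)\lesssim1$. Then $L=\psi\circ G\circ\Theta\circ H$ is valid, has plan $\pi^K$, and satisfies $\operatorname{Lip}(L)\lesssim K$. ∎

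### B.4 Proof of Theorem 6 and Theorem 3(i)

Give level $d$ to the free pairs and level $d-1$ to the costly pairs. Condition (C1) holds by Section 2.2 and the product plan. Condition (C2) holds because $E_i(\theta t)=[n]$ is connected. Condition (C3) constrains only the vertices of $N^T$. To satisfy it, send each vertex $i$ into a cell $B_j$ with $(i,j)$ free, extend affinely, and compose with $\Psi$. So there is an admissible profile with $\alpha(e)\le d-1$.

Lemma 11 and (1) give $LS_K-LS\lesssim K^{\alpha(e)-d}$ for every admissible $e$, using PL transformations. If $\alpha(e)=-\infty$, these transformations attain $LS$.

Choose valid $K$-Lipschitz maps $L_K$ whose losses are within $K^{-d-1}$ of $LS_K$. Let $e^*$ be a profile that Lemma 10 extracts from them. By (1), (3) and the upper bound, $\alpha(e^*)\le\alpha(e)$ for every admissible $e$. Thus the minimum $\alpha$ exists.

Suppose that $\alpha$ is finite and that $LS_K-LS=o(K^{\alpha-d})$ along some sequence. Applying Lemma 10 along that sequence gives an admissible $e$ with $\alpha(e)<\alpha$, which is impossible. This proves Theorem 6.

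Since $d\theta=d-1$, every element of $\Lambda\cap[0,d-1]$ has the form $s\theta^r$ with $s\le d-1$. Theorem 3(i) follows. ∎

## C Proofs of the remaining results

### C.1 Proof of Theorem 3(ii)

We use cells as their own indices. Put $k=d-s$, and work in $[-1,1]^d$. For $l\in[k]$, let
$$A_l=B_l=\{x_1,\dots,x_{l-1}\le0\le x_l\}.$$
What remains is the box $O=\{x_1,\dots,x_k\le0\}$. Put $u=-(x_1+\dots+x_k)$. In the source, cut $O$ into the cell $\Gamma_1=O\cap\{u\le1/2\}$ and the remainder $O'$. Below, $O'$ will contain a cell $B_0$ that contains the points $-\frac12\mathbf e_l$ for $l\in[k]$, where $\mathbf e_l$ is the $l$th unit vector. Consequently:

- **(a)** $\Gamma_1$ and any $k$ of the cells $B_0,\dots,B_k$ have a common point.
- **(b)** $\Gamma_1$ is the only source cell in $O$ that meets $B_1\cap\dots\cap B_k$.

In the target, $A_0$ will be $O$ with small corners of the cube removed. Then $\Delta=\{A_0,\dots,A_k\}$ is a face of $N^T$. On this face, put $\tau=\min(\lambda_0/2,\lambda_1,\dots,\lambda_k)$ and define
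$$(g_{\Gamma_1},g_{B_0},g_{B_1},\dots,g_{B_k})\propto(\tau,\ \lambda_0/2-\tau,\ \lambda_1-\tau,\dots,\lambda_k-\tau).\tag{5}$$
Some coordinate $g_{B_l}$ vanishes, so $g$ takes values in $N^S$ by (a). If $l\ge1$ leads $\lambda$, then $g_{B_l}>0$. If $0$ leads $\lambda$, then $g_{B_0}+g_{\Gamma_1}>0$, and $g_{B_0}>0$ when $\lambda$ is on the boundary of $\Delta$. Thus (5) satisfies (C3) on $\Delta$, provided that the pairs $(A_l,B_l)$ have level $d$ and $(A_0,\Gamma_1)$ has level at least $s$.

**The case $r=0$.** Let $B_0=O'$. In the target, cut off a small corner $P_1$ at $(-1,\dots,-1)$. Give all cells equal mass. Label $A_l$ and $B_l$ by $l$, and label $P_1$ and $\Gamma_1$ by a new symbol $\star$. The free pairs are those with equal labels.

Give level $d$ to the free pairs and level $s$ to the others. Conditions (C1) and (C2) are immediate. For (C3), extend (5) by mapping the edge $A_0P_1$ affinely onto $B_0\Gamma_1$. Hence $\alpha\le s$.

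If an admissible profile had $\alpha(e)<s$, then (C3) at the barycentre of $\Delta$ would make $\{B_0,\dots,B_k\}$ a face. This contradicts (b), so $\alpha=s$.

**The case $r\ge1$.** We may assume $s\ge1$, so that $k<d$.

*Cells.* In the source, cut $O'$ at $x_d=1/2$. All further cuts in $u$ use distinct values in $(1/2,1)$.

1. Cut the upper part into $U_1,\Gamma_2,U_2,\dots,\Gamma_r,U_r$, in order of increasing $u$.
2. Cut the lower part at a value $u^*$ interior to the range of $u$ on $U_1$. Let $B_0$ be the side with $u\le u^*$.
3. Cut the other side at $x_d=0$. Let $\Gamma_0$ be the part with $x_d\le0$.
4. Cut the remaining strip into $V_0,\dots,V_{r-1}$, in order of increasing $u$, at one value interior to the range of each of $\Gamma_2,\dots,\Gamma_r$.

Every cut is generic in the sense of Appendix A. Indeed, at any vertex present before a cut, $u$ is an integer or an earlier threshold, and $x_d$ is $\pm1$ or an earlier threshold.

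In the target, use parallel cuts near $(-1,\dots,-1)$ to remove a chain of cells $P_1,\dots,P_r$. Similarly remove a chain $P'_1,\dots,P'_{r-1}$ near $(-1,\dots,-1,1)$. Then $N^T$ is $\Delta$ with these two paths attached at $A_0$, through $P_1$ and $P'_1$.

*Labels and masses.* The table gives the labels and unnormalized masses. Both domains have total mass $k+4r+2$.

| Label | Target cells (mass) | Source cells (mass) |
|---|---|---|
| $0$ | $A_0$ $(2+1/r)$ | $B_0$ $(1)$, $V_0$ $(1)$ |
| $l\in[k]$ | $A_l$ $(1)$ | $B_l$ $(1)$ |
| $k+l$, $1\le l<r$ | $P_l$ $(3)$, $P'_l$ $(1+1/r)$ | $U_l$ $(2)$, $V_l$ $(1)$ |
| $k+r$ | $P_r$ $(3)$ | $U_r$ $(2)$ |
| $\star$ | none | $\Gamma_0,\dots,\Gamma_r$ ($1$ each) |

A plan is optimal exactly when every source cell not labeled $\star$ is filled from its own class. So the free pairs are those with equal labels, and those joining some $\Gamma_l$ to a target cell other than $A_1,\dots,A_k$.

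From now on we also write $P_0=A_0$, $U_0=B_0$ and $V_r=\Gamma_0$.

*Upper bound.* Give level $d$ to all pairs of the forms
$$(A_l,B_l),\quad(A_0,V_0),\quad(A_0,\Gamma_0),\quad(P'_l,V_l),\quad(P'_l,\Gamma_0),$$
and to $(P_l,\Gamma_l)$ and $(P_l,U_l)$ for $l\in[r]$. For $l\in[r]$, give level $s\theta^{l-1}$ to $(P_{l-1},\Gamma_l)$ and $(P_l,V_l)$. All these pairs are free. Give level $s\theta^r$ to every other pair.

The set $E(d)$ is the support of a plan in which $A_0$ and each $P'_l$ send mass $1/r$ to $\Gamma_0$. At level $s\theta^{l-1}$ we add two pairs, in opposite directions, between the block of $\Gamma_0$ and the block of $P_l$. Appendix A gives (C1).

For (C2), every set $E_i(t)$ is connected unless $i=P_l$ with $l\ge1$ and $t\le s\theta^{l-1}$. In that case $E_i(\theta t)$ is either the path $\Gamma_l,U_l,\Gamma_{l+1},V_l$ or the set of all cells. Both are connected.

For (C3), use (5) on $\Delta$. Send every vertex $P'_l$ to $\Gamma_0$, and extend affinely along that path. Map the edge $P_{l-1}P_l$ along $U_{l-1},\Gamma_l,U_l$, reaching $\Gamma_l$ two thirds of the way along. Hence $\alpha\le s\theta^r$.

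*Lower bound.* Suppose that $e$ is admissible and $\alpha(e)<s\theta^r$. We show by downward induction on $l\in[r]$ that $P_l$ is the only cell paired with $\Gamma_l$ in $E(s\theta^{l-1})$.

The set $E(s\theta^l)$ contains only free pairs. By the induction hypothesis, it pairs $P_l$ with none of $\Gamma_{l+1},\dots,\Gamma_r$. Therefore
$$E_{P_l}(s\theta^l)\subset\{\Gamma_0,\dots,\Gamma_l,U_l,V_l\}.$$
The components of the right side are $\{\Gamma_l,U_l\}$, of mass $3$; $\{\Gamma_0,V_l\}$, of mass at most $2$; and singletons of mass $1$. By (C2), $E_{P_l}(s\theta^{l-1})$ lies in one of them.

By (C1), some plan has support $E(s\theta^{l-1})$. Since $P_l$ has mass $3$, in this plan it must use the first component and fill it. This completes the induction.

In particular, $(A_0,\Gamma_1)\notin E(s)$. Condition (C3) at the barycentre of $\Delta$ now gives a face containing $B_1,\dots,B_k$ and a cell of $O$ other than $\Gamma_1$. This contradicts (b). Hence $\alpha=s\theta^r$, and Theorem 6 gives (2). ∎

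### C.2 Proof of Proposition 4

**(i)** By Theorem 6, the last two statements are each equivalent to $\alpha=-\infty$, and they imply the first.

Conversely, let a continuous valid $L$ attain $LS$. Give level $d$ to the support of $\pi(L)$, and level $-\infty$ to the other pairs. Then (C1) holds. By continuity, $L(A_i)$ lies in the union of the cells of $E_i(d)$. It is connected and meets each of them, which gives (C2). The map $\Psi\circ L\circ\Xi$ gives (C3). Hence $\alpha=-\infty$.

**(ii)** Suppose that $\alpha$ is finite and not an integer. Let $e$ attain it, and put $s=\lfloor\alpha\rfloor$. Let $F_i$ be the set of $j$ with $(i,j)$ free. Since $\alpha<d-1$, condition (C2) places $E_i(d)$ in one component $C_i$ of $F_i$. Define $e'_{ij}=d$ for $j\in C_i$, and $e'_{ij}=s$ otherwise. We show that $e'$ is admissible. As $\alpha(e')\le s<\alpha$, this is a contradiction.

Condition (C2) is immediate. For (C1), we need $E'(d)=\{(i,j):j\in C_i\}$, which contains $E(d)$, to be the support of a plan.

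If $LS=0$, the free pairs are those with equal labels, so any two sets $C_i$ are equal or disjoint. A plan with support $E(d)$ shows that each such set $C$ has the same mass as the family of target cells with $C_i=C$. Product plans on these groups give the required support.

Under the other hypothesis, the support of any plan is a single block. By Appendix A, every larger set of pairs is also a support.

For (C3), keep the map $g$ of $e$. Only points $\lambda$ with $|\operatorname{supp}\lambda|\le d-s$ are constrained. If $i$ leads such a point, then $\operatorname{supp}g(\lambda)$ meets $E_i(s+1)\subset F_i$. Being a face of $N^S$, it meets exactly one component of $F_i$. By continuity, this component is locally constant in $\lambda$. The set of such $\lambda$ is star-shaped about the vertex $i$, where the component is $C_i$. So it is $C_i$ throughout, and (C3) holds for $e'$. ∎
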